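# Causal mediation analysis with silent competing events: minimax rates for stationary testing schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

Deng, Gilbert, Fong and Zhang (2026) split a treatment's effect on a cumulative incidence into mediator, direct and competing effects, and estimate all three at the root-$n$ rate from exact event times. We ask how much of this survives when both the primary and the competing event are found only by testing. We assume bounded hazards, finitely many mediator and covariate values, no dropout, a final test, and interim test times drawn independently for each participant from a known law. For every such law that is invariant under cyclic shifts of follow-up time, we determine the minimax rate for the direct and competing effects up to constants. The rate is governed by a Fourier transform of the gaps between tests. With $K$ equally spaced tests at a random offset, root-$n$ estimation requires $K$ of order $\sqrt n$. Perturbing each test time by order $n^{-1/2}$ lowers this requirement to $n^{1/8}(\log n)^{1/4}$, and two suitably close interim tests already suffice. We also find the best rate under limits on the number and spacing of tests. Finally, the efficiency bound for exact event times can be attained, at each fixed distribution, with a number of tests that diverges arbitrarily slowly.

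## 1 Introduction

### 1.1 Mediation with competing events; silent endpoints

A treatment can change the risk of an event by moving a mediator, by acting on the hazard of that event, or by acting on the hazard of a competing event. Deng et al. (2026) identify these three contributions. They give conditions under which natural, stochastic interventional and separable effects lead to the same functionals, and their Theorem 5 concerns efficient root-$n$ estimation of those functionals. Martinussen and Stensrud (2023) treat the case without a mediator.

This theory takes event times to be recorded exactly, up to right censoring. Yet the endpoints that motivate it, asymptomatic SARS-CoV-2 infection and strain-specific HIV-1 acquisition, are *silent*: they become known only at a later test. For the total effect and the mediator effect, one test at the end of follow-up is enough. Separating the direct effect from the competing effect also requires information on the order in which the two risks act over time. We study how much testing this takes when both event types are silent, as when they are infections with different strains.

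### 1.2 Estimation in the presence of interval censoring

Hudgens et al. (2001) and Jewell et al. (2003) developed nonparametric estimators for interval-censored competing risks. For current status data, Groeneboom et al. (2008) established the optimal pointwise rate $n^{-1/3}$ for the cumulative incidence, and Li and Fine (2013) estimated smooth cause-specific hazards. For one event type, smooth functionals can be estimated at the root-$n$ rate (Geskus and Groeneboom, 1999), and Polyanskiy and Wu (2019) characterize minimax rates for linear functionals. Nearly coincident tests are known to improve pointwise estimation by a logarithmic factor (Birgé, 1999; Groeneboom and Ketelaars, 2011).

The direct effect is not covered by these results, because it integrates one unknown curve against another. Ying (2023) pointed out the difficulty that such integrals cause for doubly robust estimation. They also limit the approximation of stochastic differential equations from sampled paths (Clark and Cameron, 1980). We are not aware of a published minimax rate for them under repeated testing.

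Our rate formula has the bias–variance form familiar from quadratic functionals (Bickel and Ritov, 1988; Donoho and Nussbaum, 1990; Butucea and Meziani, 2011). The estimator uses a second-order correction in the manner of Robins et al. (2008), and the lower bounds use the mixture method (Ingster and Suslina, 2003). That regular averaging hides certain frequencies is known from boxcar deconvolution (Johnstone and Raimondo, 2004). Irregular sampling as a remedy for aliasing goes back to Shapiro and Silverman (1960).

### 1.3 Our contribution

First, in the model of Section 2.1, we determine the minimax rate for every stationary schedule, with no logarithmic gap and with constants that do not depend on the schedule (Theorem 1). The main difficulty is the lower bound. The least favorable hazards must concentrate on the frequencies that the schedule hides, and must also stay bounded. We construct them by applying the sine function to Gaussian processes. Subadditivity of the schedule's spectrum and a martingale argument show that this nonlinearity reveals little information.

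Second, we compare specific schedules (Corollary 1). We also find the best rate over all schedule laws, stationary or not, with a limited number and spacing of tests (Theorem 2). Third, we give schedules under which no asymptotic efficiency is lost relative to exact event times (Theorem 3).

## 2 Limits on decomposing the effect

### 2.1 Notation

Let $A\in\{0,1\}$ be the treatment, $M$ the mediator and $X$ the covariates. Follow-up is the interval $[0,1]$. The first event occurs at time $T$ and has type $\Delta=1$ (primary) or $\Delta=2$ (all competing types pooled). Write $N_j(t)=1\{T\le t,\Delta=j\}$. Let $\lambda_j(t;a,m,x)$ be the type-specific hazards and $\Lambda_j$ their integrals. The functionals identified by Deng et al. (2026) are
$$
\psi^{(a_0,a_1,a_2)}=\sum_{m,x}P(x)P(m\mid a_0,x)\int_0^1e^{-\Lambda_1(t;a_1,m,x)-\Lambda_2(t;a_2,m,x)}\,d\Lambda_1(t;a_1,m,x). \tag{1}
$$
The mediator, direct and competing effects are
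$$
\mathrm{NME}=\psi^{(1,0,0)}-\psi^{(0,0,0)},\quad \mathrm{NDE}=\psi^{(1,1,0)}-\psi^{(1,0,0)},\quad \mathrm{NCE}=\psi^{(1,1,1)}-\psi^{(1,1,0)}.
$$
Our results concern these functionals, whichever causal interpretation is adopted.

Put $\|f\|_{C^s}=\sup|f|+\sup_{t\ne t'}|f(t)-f(t')|/|t-t'|^s$. For $s=0$, a bound on this norm requires only boundedness.

**Assumption 1 (Model).** (i) $(M,X)$ takes values in a fixed finite set, and $P(A=a,M=m,X=x)\ge p_0>0$ for all $(a,m,x)$. (ii) Every hazard satisfies $\|\lambda_j(\cdot\,;a,m,x)\|_{C^s}\le B$, where $B>0$ and $s\in[0,1/4]$ are known.

**Assumption 2 (Testing).** Each participant has a nonempty finite set $\mathcal V\subset(0,1)$ of interim test times, independent of $(A,M,X,T,\Delta)$. Its law is known and may depend on $n$. We observe $n$ independent copies of
$$
\big(A,M,X,\mathcal V,\{N_j(v):j=1,2,\ v\in\mathcal V\cup\{1\}\}\big).
$$

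Thus a test reveals whether the first event has occurred and, if so, its type. There is no dropout. The main case is $s=0$, which imposes no smoothness in time.

When $a_1=a_2=a$, the integral in (1) equals $E\{N_1(1)\mid a,m,x\}$. The final test therefore gives root-$n$ estimators of NME and of NDE + NCE. Let $\theta$ be either NDE or NCE, and define
$$
\mathcal R_n=\inf_{\widehat\theta}\sup_P E_P|\widehat\theta-\theta(P)|,
$$
where the supremum is over Assumption 1. Constants $c,C>0$, and those implicit in $\asymp$, $\lesssim$ and "large $n$", depend only on $s$, $B$ and $p_0$ unless stated otherwise.

### 2.2 Stationary schedules

We call a schedule *stationary* if $\mathcal V+t \pmod 1$ has the same law as $\mathcal V$ for every $t$. Any pattern of visits becomes stationary when each participant receives an independent uniform cyclic shift of it.

For $v\in\mathcal V$, let $g(v)\in(0,1]$ be the length of the arc from $v$ to the next point of $\mathcal V$ on the circle $\mathbb R/\mathbb Z$. Define the *spectrum* of the schedule by
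$$
I(\omega)=1+E\sum_{v\in\mathcal V}\frac{\sin^2\{\pi\omega g(v)\}}{g(v)},\qquad\omega\in\mathbb Z. \tag{2}
$$
It measures one participant's information about an oscillation of frequency $\omega$ in a cumulative incidence curve, and it satisfies $1\le I(\omega)\le1+\pi^2\omega^2$. Put
$$
D(L)=\sum_{1\le\omega<L}\frac{\omega^2}{I(\omega)^2},\qquad L_n=\max\{L\in\mathbb N:L^{2+4s}D(L)\le n^2\},\qquad\rho_n=L_n^{-1-2s}. \tag{3}
$$

**Theorem 1 (Minimax rate).** *Under Assumptions 1 and 2, for large $n$ and every stationary schedule,*
$$
c\,(n^{-1/2}+\rho_n)\le\mathcal R_n\le C\,(n^{-1/2}+\rho_n).
$$

Since $D(L)\le L^3$, every stationary schedule gives the root-$n$ rate at $s=1/4$. This is why we do not consider larger $s$.

**Remark 1 (Scope of the lower bound).** The bound $c\rho_n$ compares a treatment that has no effect on either hazard with treatments for which NME and the total effect are zero, but $\mathrm{NDE}=-\mathrm{NCE}\ge c\rho_n$. The hazards in this construction do not depend on $(M,X)$. The lower bound therefore holds in a randomized trial, with a known mediator law, and with a continuous mediator.

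### 2.3 Regular, perturbed and paired tests

A *grid with windows of width $\sigma$* has tests at $i/K+\sigma U_i$, $i=1,\dots,K$, where the $U_i$ are independent and uniform on $[0,1]$. A *pair at scale $h$* has two tests whose distance is uniform on $[h,2h]$. Each pattern is given a uniform cyclic shift.

**Corollary 1.** *Let $s=0$. For $2\le K\le\sqrt n/2$, the rates and thresholds in Table 1 hold. For a pair at scale $h\le1/4$, we have $\mathcal R_n=O(n^{-1/2})$ if and only if $h=O(n^{-1/4})$ and $1/h=O(n^{2/3})$.*

**Table 1.** Schedules with $K$ interim tests. The root-$n$ rate is attainable exactly when $K$ is at least of the order in the last column.

| Schedule | Order of $\mathcal R_n$ | Tests needed |
|---|---|---|
| Regular grid, $\sigma=0$ | $n^{-1/2}+n^{-2/5}K^{-1/5}$ | $n^{1/2}$ |
| Grid, $\sigma=n^{-1/2}$ | given by (3) and (17) | $n^{1/8}(\log n)^{1/4}$ |
| Grid, $\sigma=1/(2K)$ | $n^{-1/2}+n^{-2/5}K^{-4/5}$ | $n^{1/8}$ |
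| Independent uniform times | $n^{-1/2}+(nK^2\log n)^{-2/5}$ | $n^{1/8}(\log n)^{-1/2}$ |

The regular grid performs poorly because $I(\omega)=1$ at every multiple of $K$. An oscillation that completes a whole number of cycles between two tests does not change the probability of an event in that gap, whatever the offset. Making the gaps slightly unequal exposes such oscillations.

### 2.4 Limits on the number and spacing of tests

A protocol may not permit very close tests. The next theorem gives the cost of this restriction. Its lower bound does not assume stationarity.

**Theorem 2 (Best schedule).** *Let $s=0$, $K\ge2$ and $0<d\le1/(4K)$. Consider all laws in Assumption 2 with at most $K$ interim tests, any two of which are at least $d$ apart. For large $n$, the infimum of $\mathcal R_n$ over these laws is of order*
$$
n^{-1/2}+\Big(\frac{d}{nK}\Big)^{2/5}.
$$
*A stationary schedule of $\lfloor K/2\rfloor$ equally spaced pairs attains this order.*

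Some permitted schedule therefore gives the root-$n$ rate if and only if $d=O(Kn^{-1/4})$.

## 3 Efficient estimation and inference

### 3.1 A second-order expansion

Fix a stratum $(m,x)$. Let $F_j^a(t)=E\{N_j(t)\mid a,m,x\}$ and $S^a=1-F_1^a-F_2^a$, so that $d\Lambda_j^a=dF_j^a/S^a$. Write $F$ for the four curves $F_j^a$. The integral in (1) with $(a_1,a_2)=(1,0)$ is
$$
\Psi(F)=\int_0^1R\,dF_1^1,\qquad R=\exp(\Lambda_2^1-\Lambda_2^0).
$$
Put $G(t)=\int_t^1R\,dF_1^1$. Call $F$ *admissible* if its components vanish at zero, are nondecreasing and $B$-Lipschitz, and satisfy $S^a\ge e^{-2B}$. All curves allowed by Assumption 1 are admissible.

**Lemma 1.** *Let $F$ and $\widetilde F$ be admissible, put $\delta=F-\widetilde F$, and evaluate $R,G,S^a$ at $\widetilde F$. Then*
$$
\Psi(F)-\Psi(\widetilde F)=\mathcal L(\delta)+\sum_{a,a'}\int_0^1b_{aa'}\,\delta_2^a\,d\delta_1^{a'}+O(\|\delta\|_\infty^2). \tag{4}
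$$
*The linear term is $\mathcal L(\delta)=R(1)\delta_1^1(1)+\sum_{j,a}\int_0^1 w_j^a\delta_j^a\,dt$, where*
$$
w_1^a=(2a-1)\frac{G\,(\widetilde F_2^a)'}{(S^a)^2}-aR',\qquad w_2^a=(2a-1)\Big\{\frac{G\,(\widetilde F_2^a)'}{(S^a)^2}-\Big(\frac G{S^a}\Big)'\Big\}.
$$
*The second-order weights are*
$$
b_{11}=\frac{RS^1-G}{(S^1)^2},\qquad b_{01}=-\frac R{S^0},\qquad b_{00}=\frac G{(S^0)^2},\qquad b_{10}=0.
$$
*The functions $w_j^a$, $b_{aa'}$ and $b_{aa'}'$ are bounded by $C$, and $b_{11}\ge e^{-4B}$.*

We call the integrals in (4) *area terms*. Although they are quadratic in $\delta$, they can be of order $\|\delta\|_\infty$ when $\delta$ oscillates. They are the source of $\rho_n$.

### 3.2 An estimator that attains the rate

Write $e_\omega(t)=e^{2\pi i\omega t}$, $f[\omega]=\int_0^1fe_{-\omega}\,dt$ and $f^\circ(t)=f(t)-tf(1)$. Under stationarity, the mean of the probability measure that puts mass $g(v)$ at each $v\in\mathcal V$ is invariant under rotation. Hence
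$$
E\sum_{v\in\mathcal V}g(v)f(v)=\int_0^1f\,dt. \tag{5}
$$

**Lemma 2.** *For a stationary schedule there are statistics $\eta_j(\omega)$ of one participant's data, with $\eta_j(-\omega)=\overline{\eta_j(\omega)}$, such that within each cell $(a,m,x)$,*
$$
E\,\eta_j(\omega)=(F_j^a)^\circ[\omega],\qquad E\Big|\sum_\omega z_\omega\eta_j(\omega)\Big|^2\le C\sum_\omega\frac{|z_\omega|^2}{I(\omega)}
$$
*for every finitely supported complex sequence $(z_\omega)$.*

In each cell, assign a fraction $1/\log n$ of the participants to fold 0, and divide the rest equally between folds 1 and 2. In each stratum, proceed as follows.

1. Divide $[0,1]$ into $q=\lceil n^{1/3}\rceil$ equal bins. On a bin $J$, estimate $F_j^a$ by the fold-0 average of $q\sum_{v\in\mathcal V\cap J}g(v)N_j(v)$ in arm $a$. Take a finite $1/n$-net, in supremum norm, of the curves allowed by Assumption 1. Let $\widetilde F$ be its element nearest to this estimate.
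2. Compute the weights of Lemma 1 at $\widetilde F$. On folds 1 and 2, estimate $F_1^1(1)$ and $\int w_j^aF_j^a\,dt$ by the arm-specific averages of $N_1(1)$ and $\sum_vg(v)w_j^a(v)N_j(v)$. By (5), this gives a conditionally unbiased estimator $\widehat{\mathcal L}$ of $\mathcal L(F)-\mathcal L(\widetilde F)$.
3. Let $\bar\eta_j^a$ be the average of $\eta_j$ over fold $j$ of arm $a$, and put
$$
\widehat\delta_j^a=\sum_{|\omega|<L_n}\big\{\bar\eta_j^a(\omega)-(\widetilde F_j^a)^\circ[\omega]\big\}e_\omega,\qquad
\widehat\Psi=\Psi(\widetilde F)+\widehat{\mathcal L}+\sum_{a,a'}\int_0^1b_{aa'}\,\widehat\delta_2^a\,d\widehat\delta_1^{a'}.
$$

To obtain $\widehat\theta$, substitute $\widehat\Psi$ and empirical proportions into (1), take the contrast, and truncate it to $[-1,1]$. Set $\widehat\theta=0$ if a fold is empty. This estimator attains the upper bound in Theorem 1.

### 3.3 Recovering the efficiency bound for exact times

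Let $\varphi$ be the efficient influence function of $\theta$ in the nonparametric model in which $O=(A,M,X,N_1(\cdot),N_2(\cdot))$ is fully observed on $[0,1]$. This is the uncensored case of the setting of Deng et al. (2026, Lemma 1).

**Theorem 3 (Efficiency).** *Let $s=0$ and fix $P$ satisfying Assumption 1. Suppose the schedules are stationary, $\sqrt n\rho_n\to0$, and $\max_vg(v)\to0$ in probability. After step 1, replace $\widetilde F$ by its linear interpolant on $\lceil n^{3/10}\rceil$ equal intervals. Then*
$$
\sqrt n(\widehat\theta-\theta)=n^{-1/2}\sum_{i=1}^n\varphi(O_i)+o_P(1).
$$
*For every sequence $K_n\to\infty$, there are schedules with at most $K_n$ interim tests that meet these conditions.*

## 4 Extensions

### 4.1 Controlled effects

Deng et al. (2026, Section 3) also study the risk under treatment when the mediator is set to $m_0$ and the competing hazard is replaced by a known $\lambda^*$. Suppose $\lambda^*$ depends only on time and $\|\lambda^*\|_{C^s}\le B$. This risk is an average over $X$ of $\Psi$, with the control curves replaced by the known curves having hazards $(0,\lambda^*)$. Our lower bounds for NDE perturb only the treated arm, and $b_{11}\ge e^{-4B}$ for any admissible control curves. Theorems 1 and 2 therefore hold for this controlled risk, with the same proofs.

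### 4.2 A competing event that is observed exactly

Suppose $N_2(\cdot)$ is fully observed, as may be reasonable for a symptomatic first infection. Then every stationary schedule gives the root-$n$ rate.

To see this, take $\eta_2(\omega)=N_2^\circ[\omega]$. For $\omega\ne0$ this equals $N_2(1)e_{-\omega}(T)/(2\pi i\omega)$, so it satisfies Lemma 2 with $1+\omega^2$ in place of $I(\omega)$. The argument following (9) below then bounds the degenerate variance term by $Cn^{-2}\{1+D(L)\}^{1/2}\le Cn^{-2}L^{3/2}$. Truncating at $L=\lceil\sqrt n\rceil$ proves the claim. The slower rates of Theorem 1 thus require two silent event types.

## 5 Discussion

When both event types are silent and the hazards are only known to be bounded, the root-$n$ theory for the direct and competing effects depends on how tests are spaced. Equal spacing needs about $\sqrt n$ tests per participant, while one well-chosen pair suffices. These are worst-case statements: under stationarity, the difference in rates disappears for hazards that are Hölder continuous of order $1/4$.

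Our upper bounds assume a discrete mediator and discrete covariates, and Theorem 3 is pointwise in $P$. We have not treated dropout, or test times that are coordinated across participants or adapted to earlier results. For an individual nonstationary schedule, we have only the lower bound of Theorem 2.

## Supplementary material

### A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Let $\varepsilon=\|\delta\|_\infty$. For Lipschitz $f$, integration by parts gives
$$
\Big|\int_0^tf\,d\delta_j^a\Big|\le\varepsilon(\|f\|_\infty+\|f'\|_\infty). \tag{6}
$$
Let $Y$ be the value of $\Lambda_2^1-\Lambda_2^0$ at $F$ minus its value at $\widetilde F$. Expanding $1/(S^a-\delta_1^a-\delta_2^a)$ gives
$$
dY=\sum_a(2a-1)\Big\{\frac{d\delta_2^a}{S^a}+\frac{\delta_1^a+\delta_2^a}{(S^a)^2}\,(d\widetilde F_2^a+d\delta_2^a)\Big\}+O(\varepsilon^2)\,dt.
$$
Hence $Y=\delta_2^1/S^1-\delta_2^0/S^0+Y_0$, where $Y_0(0)=0$ and $Y_0'=O(\varepsilon)$. In particular, $Y=O(\varepsilon)$. Since $\Psi(F)=\int Re^Y(d\widetilde F_1^1+d\delta_1^1)$ and $\int RY\,d\widetilde F_1^1=\int G\,dY$,
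$$
\Psi(F)-\Psi(\widetilde F)=\int R\,d\delta_1^1+\int G\,dY+\int RY\,d\delta_1^1+O(\varepsilon^2).
$$
By (6), $Y_0$ contributes $O(\varepsilon^2)$ to the last integral. With $f=G/(S^a)^2$, integration by parts also gives
$$
\int f\delta_2^a\,d\delta_2^a=O(\varepsilon^2),\qquad\int f\delta_1^a\,d\delta_2^a=-\int f\delta_2^a\,d\delta_1^a+O(\varepsilon^2).
$$
Collect terms, and integrate the linear ones by parts using $G(1)=0$. This gives (4).

The upper bounds on the weights follow from admissibility. Finally, $d(RS^1-G)=-RS^1\,d\Lambda_2^0\le0$, so
$$
RS^1-G\ge R(1)S^1(1)=e^{-\Lambda_1^1(1)-\Lambda_2^0(1)}\ge S^1(1)S^0(1)\ge e^{-4B}.\qquad\blacksquare
$$

**Proof of Lemma 2.** Let $Q$ be the random orthogonal projection of $L_2[0,1]$ that averages a function over each arc between consecutive points of $\mathcal V$ on the circle. By stationarity, $EQ$ commutes with rotations. Therefore
$$
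(EQ)e_\omega=\gamma(\omega)e_\omega,\qquad\gamma(\omega)=E\|Qe_\omega\|_2^2=\frac{I(\omega)-1}{\pi^2\omega^2}\quad(\omega\ne0). \tag{7}
$$
Define
$$
\eta_j(\omega)=\begin{cases}\sum_vg(v)N_j^\circ(v)e_{-\omega}(v),&I(\omega)\le2,\\[3pt] N_j(1)\,(Qe_{-\omega})(T)\big/\{2\pi i\omega\gamma(\omega)\},&I(\omega)>2.\end{cases}
$$
The second expression is observable, because the arc containing $T$ is known when $T\le1$. Unbiasedness follows from (5) in the first case. In the second it follows from (7) and the identity $(F_j^a)'[\omega]=2\pi i\omega(F_j^a)^\circ[\omega]$.

It suffices to prove the moment bound separately for each group of frequencies. For the first group, Jensen's inequality, $|N_j^\circ|\le1$ and (5) give the bound $\sum|z_\omega|^2$. For the second, put $f=\sum z_\omega e_{-\omega}/\{2\pi i\omega\gamma(\omega)\}$. Since $(F_j^a)'\le B$, the second moment is at most
$$
B\,E\|Qf\|_2^2=B\langle f,(EQ)f\rangle=\frac B4\sum_\omega\frac{|z_\omega|^2}{I(\omega)-1}.\qquad\blacksquare
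$$

### B. Proof of the upper bound in Theorem 1

With probability at least $1-Ce^{-cn}$, every cell has at least $p_0n/2$ participants. We condition on cell memberships with this property. Empirical proportions have mean absolute error $O(n^{-1/2})$, so it remains to study $\widehat\Psi$ in one stratum.

The summands in step 1 lie in $[0,q]$. By (5), their mean is the average of $F_j^a$ over the bin, so their variance is at most $q$. Bernstein's inequality, a union bound and the Lipschitz property give, for $\delta=F-\widetilde F$,
$$
E\|\delta\|_\infty^2\le Cn^{-2/3}\log^2n. \tag{8}
$$
Now condition also on fold 0. The estimator $\widehat{\mathcal L}$ is unbiased and has variance at most $C/n$.

Consider one area term. Abbreviate $b=b_{aa'}$, $f=(\delta_2^a)^\circ$, $h=(\delta_1^{a'})^\circ$ and $L=L_n$. By (6), the area term equals $\int bfh'\,dt+O(\|\delta\|_\infty^2)$. Let $\mathsf P$ be the projection onto frequencies $|\omega|<L$, and let $\mathsf P^\perp=1-\mathsf P$. Then
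$$
\widehat\delta_2^a=\mathsf Pf+\zeta_2,\qquad\widehat\delta_1^{a'}=\mathsf Ph+\zeta_1,
$$
where $\zeta_1$ and $\zeta_2$ are independent and centered.

*Bias.* If $\|\phi\|_{C^s}\le C$, the periodic extension of $\phi$ has $L_2$ modulus of continuity $O(t^s+t^{1/2})=O(t^s)$. Jackson's inequality gives $\|\mathsf P^\perp\phi\|_2\le CL^{-s}$. Consequently $\|\mathsf P^\perp\phi\|_2\le CL^{-1-s}$ whenever $\phi(0)=\phi(1)$ and $\|\phi'\|_{C^s}\le C$.

Because $\widetilde F$ lies in the model, $\|b'\|_{C^s}\le C$. The first bound therefore applies to $h'$ and $bh'$, and the second applies to $f$ and $bf$. It follows that
$$
\int b\{fh'-(\mathsf Pf)(\mathsf Ph')\}
=\langle\mathsf P^\perp f,\mathsf P^\perp(bh')\rangle+\langle\mathsf P^\perp(bf),\mathsf P^\perp h'\rangle-\int b(\mathsf P^\perp f)(\mathsf P^\perp h')=O(\rho_n).
$$

*Variance.* The centered error is $\int b\zeta_2\,\mathsf Ph'+\int b(\mathsf Pf)\zeta_1'+\int b\zeta_2\zeta_1'$. By Lemma 2 and $I\ge1$, the first term has variance at most $C\|h'\|_2^2/n$. The second term equals
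$$
\{b(1)-b(0)\}(\mathsf Pf)(0)\,\zeta_1(0)-\int(b\,\mathsf Pf)'\zeta_1.
$$
Since $f(0)=0$, we have $|(\mathsf Pf)(0)|\le\sum_{|\omega|\ge L}|f[\omega]|\le CL^{-1/2}\|f'\|_2$. Also $E\zeta_1(0)^2\le CL/n$. The second term thus has variance at most $C\|f'\|_2^2/n$.

For the third term, apply Lemma 2 first to $\zeta_2$ and then to $\zeta_1$:
$$
E\Big(\int b\zeta_2\zeta_1'\Big)^2\le\frac C{n^2}\sum_{|\omega|,|\nu|<L}\frac{\nu^2\,|b[\omega-\nu]|^2}{I(\omega)I(\nu)}. \tag{9}
$$
Use $\nu^2\le2|\omega\nu|+(\omega-\nu)^2$ to split the sum in two. By Cauchy–Schwarz and $\sum_k|b[k]|^2\le C$, the first part is at most $CD(L)$. Since $b$ is Lipschitz on $[0,1]$, we have $|k\,b[k]|\le C$. The second part is then at most $C\{\sum_{|\omega|<L}1/I(\omega)\}^2\le C\{1+D(L)\}$, again by Cauchy–Schwarz.

By (3), $D(L_n)\le n^2\rho_n^2$. Each area term is therefore estimated with conditional root mean squared error at most
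$$
C\big(\rho_n+n^{-1}+n^{-1/2}\|\delta'\|_2+\|\delta\|_\infty^2\big). \tag{10}
$$
Lemma 1, (8) and (10) prove the upper bound. ∎

### C. Proof of the lower bound in Theorem 1

Fix the law of $(A,M,X)$, and put $\beta=\min(1,B)/8$. All hazards in this section are free of $(m,x)$.

First let all four hazards equal $\beta$. Adding $n^{-1/2}$ to the treated type-1 hazard changes NDE by order $n^{-1/2}$. Adding it to the control type-2 hazard does the same for NCE. In each case the Kullback–Leibler divergence between the sample laws is bounded, even with exact event times. Hence $\mathcal R_n\ge cn^{-1/2}$ for every schedule.

#### C.1 Reduction to an exponential moment

Let $P_0$ have $F_j^a(t)=\beta t$ for all $j,a$, and evaluate $\mathcal L$ and $b_{11}$ at these curves. Let $P_\delta$ replace the treated curves by $\beta t+\delta_j(t)$, where
$$
\delta_j(0)=\delta_j(1)=0,\qquad\|\delta_j'\|_{C^s}\le\beta,\qquad j=1,2. \tag{11}
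$$
The perturbed curves are nondecreasing, $S^1\ge1/2$, and the hazards have $C^s$ norm at most $8\beta\le B$. So $P_\delta$ is in the model.

For an interval $J$, write $f(J)$ for the increment of $f$ over $J$. Define
$$
\mathcal B(f,h)=E\sum_J\frac{f(J)h(J)}{|J|},
$$
where the sum is over the intervals into which $\mathcal V$ cuts $[0,1]$. A star denotes an independent copy.

**Lemma 3.** *Let $\xi$ be a symmetric random vector, and let $\delta$ be an odd function of $\xi$ satisfying (11). Let $\mathcal E$ be an event invariant under $\xi\mapsto-\xi$. Suppose that, for some $\rho>0$:*

*(a) $\Pr(\mathcal E)\ge c$;*

*(b) on $\mathcal E$, $\int b_{11}\delta_2\,d\delta_1\ge c\rho$ and $\|\delta\|_\infty^2\le Cn^{-1/4}\rho$;*

*(c) $E\big[1_{\mathcal E}1_{\mathcal E^*}\exp\{\tau\sum_j\mathcal B(\delta_j,\delta_j^*)\}\big]\le C$ for $0\le\tau\le n/\beta$.*

*Then $\mathcal R_n\gtrsim\rho$ for large $n$. Stationarity is not required.*

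**Proof.** By symmetry, $\mathcal E_+=\mathcal E\cap\{\mathcal L(\delta)\ge0\}$ has probability at least $c/2$. Under $P_0$ all three effects vanish. The perturbation leaves $\psi^{(a_0,a,a)}=\beta$ unchanged. On $\mathcal E_+$, Lemma 1 therefore gives $\mathrm{NDE}=-\mathrm{NCE}\ge c\rho/2$ for large $n$.

For one participant, the likelihood ratio $\ell_\delta=dP_\delta/dP_0$ equals $1+\delta_j(J)/(\beta|J|)$ if $A=1$ and a type-$j$ event occurs in $J$. Otherwise it equals 1. Hence
$$
E_0\,\ell_\delta\ell_{\delta^*}=1+\frac{P(A=1)}\beta\sum_j\mathcal B(\delta_j,\delta_j^*).
$$
Let $\bar P$ be the mixture of $P_\delta^n$ conditional on $\mathcal E_+$. By (c) and $1+x\le e^x$, we have $1+\chi^2(\bar P,P_0^n)\le C/\Pr(\mathcal E_+)^2$, which is bounded.

For any two laws, $\int\min(dP,dP')\ge1/[2\{1+\chi^2(P,P')\}]$ (Tsybakov, 2009, Lemmas 2.6 and 2.7). The risk of any estimator at $P_0$, plus its average risk over the mixture, is at least $(c\rho/2)\int\min(d\bar P,dP_0^n)\gtrsim\rho$. ∎

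#### C.2 Two properties of a stationary schedule

The inequality $|\sin(x+y)|\le|\sin x|+|\sin y|$ and Minkowski's inequality give
$$
\sqrt{I(\omega+\nu)}\le\sqrt{I(\omega)}+\sqrt{I(\nu)}. \tag{12}
$$
Let $\mathsf I$ be the operator that multiplies $f[\omega]$ by $I(\omega)$, and let $\kappa(t)=\sin^2\pi t$.

**Lemma 4.** *For real trigonometric polynomials $f$ and $h$, $|\mathcal B(\kappa f,\kappa h)|\le C\|f\|_2\|\mathsf Ih\|_2$.*

**Proof.** Define $\mathcal B_\circ$ like $\mathcal B$, but with the first and last intervals joined into one arc. By (7),
$$
\mathcal B_\circ(\kappa f,\kappa h)=\langle(\kappa f)',(EQ)(\kappa h)'\rangle=4\langle\kappa f,(\mathsf I-1)(\kappa h)\rangle.
$$
Multiplication by $\kappa$ shifts frequencies by at most one. By (12) and $I(1)\le1+\pi^2$, we have $I(\omega\pm1)\le CI(\omega)$. So $\mathcal B_\circ$ obeys the required bound.

The form $\mathcal B-\mathcal B_\circ$ is positive semidefinite, because $(x+y)^2/(p+q)\le x^2/p+y^2/q$. For $\phi=\kappa f$ it satisfies
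$$
(\mathcal B-\mathcal B_\circ)(\phi,\phi)\le E\Big\{\frac{\phi(\min\mathcal V)^2}{\min\mathcal V}+\frac{\phi(\max\mathcal V)^2}{1-\max\mathcal V}\Big\}.
$$
Averaging over a uniform rotation shows that $\min\mathcal V$ and $1-\max\mathcal V$ both have density $E\,\#\{v:g(v)>t\}\le1/t$. Since $\kappa(t)\le\pi\min(t,1-t)$, the last display is at most $2\pi^2\|f\|_2^2$. Cauchy–Schwarz for this form, together with $\|h\|_2\le\|\mathsf Ih\|_2$, completes the proof. ∎

#### C.3 The prior

We may assume $\rho:=\rho_n\ge n^{-1/2}$. Put $L=L_n$ and $\Omega=\{\omega\in\mathbb N:n^{1/4}\le\omega\le L\}$. Maximality of $L$ gives $D(L+1)\ge n^2\rho^2/8\ge n/8$. Frequencies below $n^{1/4}$ contribute at most $n^{3/4}$ to this sum. For large $n$, therefore,
$$
D_*:=\sum_{\omega\in\Omega}\frac{\omega^2}{I(\omega)^2}\ge\frac{n^2\rho^2}{16}.
$$
Define $a_\omega>0$ by $a_\omega^2=\rho\,\omega/\{D_*I(\omega)^2\}$. Then
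$$
\sum_\Omega\omega a_\omega^2=\rho,\qquad\sum_\Omega a_\omega^4I(\omega)^2=\frac{\rho^2}{D_*}\le\frac{16}{n^2}. \tag{13}
$$

Let $\xi=(\xi_{\omega1},\xi_{\omega2})_{\omega\in\Omega}$ have independent standard normal entries. For each nonempty band $\Omega_l=\Omega\cap[2^l,2^{l+1})$, put
$$
\alpha_l^2=\sum_{\Omega_l}a_\omega^2,\qquad Z_l(t)=\alpha_l^{-1}\sum_{\Omega_l}a_\omega(\xi_{\omega1}\cos2\pi\omega t+\xi_{\omega2}\sin2\pi\omega t).
$$
These bands satisfy $n^{1/4}/2\le2^l\le L$, and (13) gives $\sum_l2^l\alpha_l^2\le\rho$.

Fix a smooth function $\vartheta$ with values in $[0,1]$ that equals 1 on $[1,2]$ and vanishes outside $(1/2,4)$. Let $\Pi_l$ and $\mathsf H$ be the Fourier multipliers with symbols $\vartheta(|\omega|/2^l)$ and $-i\,\mathrm{sgn}(\omega)$. Each frequency is retained by at most three of the $\Pi_l$. For a small constant $\epsilon>0$, define
$$
u=\sum_l\alpha_l\,\Pi_l\sin Z_l,\qquad\delta_1=\epsilon\kappa\,\mathsf Hu,\qquad\delta_2=\epsilon\kappa u.
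$$
These are real trigonometric polynomials, and they are odd in $\xi$.

*Boundedness.* The kernels of $\Pi_l$ and $\mathsf H\Pi_l$ are periodized dilates of fixed Schwartz functions. Their $r$th derivatives thus have $L_1$ norm at most $C2^{lr}$ for $r=0,1,2$. Since $|\sin Z_l|\le1$ and $\alpha_l\le(\rho2^{-l})^{1/2}$, for every $\xi$ we have
$$
\|\delta\|_\infty\le C\sum_l\alpha_l\le C\rho^{1/2}n^{-1/8},\qquad
\|\delta_j'\|_{C^s}\le C\epsilon\sum_l2^{l(1+s)}\alpha_l\le C\epsilon\rho^{1/2}L^{1/2+s}=C\epsilon.
$$
We choose $\epsilon$ so that (11) holds.

*Separation.* Let $Z$ be a centered stationary Gaussian process on the circle, with spectral measure $\mu(\omega)=E|Z[\omega]|^2$ of total mass $v\le1$. Then $E\sin Z(t)\sin Z(t')=e^{-v}\sinh\mathrm{Cov}\{Z(t),Z(t')\}$. So $\sin Z$ has spectral measure
$$
e^{-v}\sum_{r\text{ odd}}\frac{\mu^{*r}}{r!}, \tag{14}
$$
where $\mu^{*r}$ is the $r$-fold convolution.

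The bands are independent and centered. Keeping only the term $r=1$ gives $E|u[\pm\omega]|^2\ge a_\omega^2/(2e)$ for $\omega\in\Omega$. By stationarity of $u$, for every $t$,
$$
E\{u(t)(\mathsf Hu)'(t)\}=2\pi\sum_\omega|\omega|\,E|u[\omega]|^2\ge2\pi\rho/e.
$$
Since $b_{11}\ge e^{-4B}$, the variable $\mathcal A=\int b_{11}\kappa^2u\,(\mathsf Hu)'\,dt$ satisfies $E\mathcal A\ge c\rho$.

Next, $b_{11}\kappa^2$ is Lipschitz on the circle. Multiplication by it is bounded on $L_2$ and on the Sobolev space $H^1$, and hence on $H^{1/2}$ by interpolation. For every $\xi$, therefore,
$$
|\mathcal A|\le C\|u\|_{H^{1/2}}^2\le C\sum_l2^l\alpha_l^2\le C\rho.
$$
These two bounds imply that, for some constant $c_1>0$,
$$
\Pr(\mathcal A\ge c_1\rho)\ge c_1. \tag{15}
$$
Moreover, $\int b_{11}\delta_2\,d\delta_1=\epsilon^2\mathcal A+O(\|u\|_\infty\|\mathsf Hu\|_\infty)=\epsilon^2\mathcal A+O(n^{-1/4}\rho)$. For large $n$, condition (b) of Lemma 3 thus holds on the event in (15).

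#### C.4 The exponential moment

Put $\mathcal D(f,h)=\mathcal B(\kappa f,\kappa h)+\mathcal B(\kappa\mathsf Hf,\kappa\mathsf Hh)$, so that $\sum_j\mathcal B(\delta_j,\delta_j^*)=\epsilon^2\mathcal D(u,u^*)$. This form is symmetric, and Lemma 4 gives $|\mathcal D(f,h)|\le C\|f\|_2\|\mathsf Ih\|_2$.

We reveal the Gaussian coordinates in decreasing order of amplitude. Let $\Gamma_k=\{\omega\in\Omega:a_\omega^2>2^{-k-1}\}$, and let $u_k$ be the conditional expectation of $u$ given the coordinates in $\Gamma_k$. Then $\Gamma_{-1}$ is empty, $u_{-1}=0$, and $u_k=u$ for all large $k$.

Let $Z_{l,k}$ be the part of $Z_l$ with frequencies in $\Gamma_k$. The remaining part is Gaussian, with a variance that does not depend on $t$. Hence
$$
u_k=\sum_l\alpha_l\,c_{l,k}\,\Pi_l\sin Z_{l,k},\qquad c_{l,k}=\exp\{-\tfrac12\mathrm{Var}(Z_l-Z_{l,k})\}\le1.
$$
We need two facts about $u_k$.

*(i) The sine does not inflate the information.* By (12) and Hölder's inequality, $I(\omega_1+\dots+\omega_r)^2\le r^3\sum_iI(\omega_i)^2$. Thus $\int I^2\,d\mu^{*r}\le r^4\int I^2\,d\mu$ when $\mu$ has mass at most 1. By (14), the finiteness of $\sum r^4/r!$, and independence of the bands,
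$$
E\|\mathsf Iu_k\|_2^2\le C\sum_{\omega\in\Gamma_k}a_\omega^2I(\omega)^2.
$$
Define $W=\sum_{k\ge0}2^{-k}\|\mathsf Iu_k\|_2^2$. Since $\sum_{k:\,\omega\in\Gamma_k}2^{-k}\le4a_\omega^2$, (13) gives
$$
EW\le C\sum_\Omega a_\omega^4I(\omega)^2\le C/n^2. \tag{16}
$$

*(ii) Each new block has little influence.* As a map from the coordinates in $\Gamma_k\setminus\Gamma_{k-1}$ into $L_2$, $u_k$ is Lipschitz with constant $C2^{-k/2}$. Indeed, suppose these coordinates change by a vector $(z_\omega)$, $z_\omega\in\mathbb R^2$. The sine is 1-Lipschitz and at most three multipliers overlap, so the squared $L_2$ norm of the change in $u_k$ is at most $3\sum a_\omega^2|z_\omega|^2$. On this block, $a_\omega^2\le2^{-k}$.

Now write
$$
\mathcal D(u,u^*)=\sum_{k\ge0}\big\{\mathcal D(u_k-u_{k-1},u_{k-1}^*)+\mathcal D(u_k,u_k^*-u_{k-1}^*)\big\}.
$$
For each $k$, reveal block $k$ of $\xi$ and then block $k$ of $\xi^*$. Given the past, each of the two summands is a centered function of the newly revealed Gaussian block. By (ii), their Lipschitz constants are at most $C2^{-k/2}\|\mathsf Iu_{k-1}^*\|_2$ and $C2^{-k/2}\|\mathsf Iu_k\|_2$, respectively. Both constants are determined by the past.

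A centered $\ell$-Lipschitz function $f$ of a standard Gaussian vector satisfies $Ee^{\tau f}\le e^{\tau^2\ell^2/2}$ (Boucheron et al., 2013, Theorem 5.5). Applying this to each summand in turn gives, for every $\tau$,
$$
E\exp\{\tau\mathcal D(u,u^*)-C\tau^2(W+W^*)\}\le1.
$$

Let $\mathcal E=\{\mathcal A\ge c_1\rho,\ W\le C_1/n^2\}$. This event is invariant under $\xi\mapsto-\xi$. By (15), (16) and Markov's inequality, it has probability at least $c_1/2$ for a sufficiently large constant $C_1$. The last display yields
$$
E\big[1_{\mathcal E}1_{\mathcal E^*}\,e^{\tau\epsilon^2\mathcal D(u,u^*)}\big]\le\exp(C\tau^2/n^2),
$$
which is bounded for $0\le\tau\le n/\beta$. All conditions of Lemma 3 hold, and $\mathcal R_n\ge c\rho_n$. ∎

### D. Proofs of Corollary 1 and Theorem 2

**Proof of Corollary 1.** By Theorem 1 with $s=0$, we have $\mathcal R_n=O(n^{-1/2})$ if and only if $D(\lceil c_0\sqrt n\rceil)=O(n)$ for some fixed $c_0\in(0,1]$.

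*Grids.* For $\sigma\le1/(2K)$, every gap lies in $[1/(2K),3/(2K)]$, and
$$
2E\sin^2(\pi\omega g)=1-\cos(2\pi\omega/K)\,\mathrm{sinc}^2(\pi\omega\sigma),
$$
where $\mathrm{sinc}\,x=\sin x/x$. Hence
$$
I(\omega)\asymp1+\mathrm{dist}(\omega,K\mathbb Z)^2+K^2\min(1,\sigma\omega)^2.
$$
Group the frequencies by the nearest multiple $kK$. The group $k=0$ contributes order 1 to $D$. For the other groups, use $\sum_{|j|\le K/2}(r^2+j^2)^{-2}\asymp r^{-3}$, valid for $1\le r\le K+1$. This gives
$$
D(L)\asymp1+\sum_{1\le k\le L/K}\frac{(kK)^2}{\{1+K\min(1,\sigma kK)\}^3},\qquad L\ge2K. \tag{17}
$$
In particular $D(2K)\le CK^2$, so $L_n\ge cK$ throughout the stated range of $K$.

For $\sigma=0$, (17) is of order $L^3/K$. For $\sigma=1/(2K)$, it is of order $1+L^3/K^4$. Solving $L^2D(L)\asymp n^2$ gives the first and third rows of Table 1.

For $\sigma=n^{-1/2}$, put $k_0=\sqrt n/K^2$. At $L=\lceil c_0\sqrt n\rceil\geq 2K$, the sum in (17) is of order
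$$
K^2\sum_{1\le k\le c_0Kk_0}\frac{k^2}{(1+k/k_0)^3}.
$$
With $c_0=1$, this is at most $CK^2k_0^3\log K=Cn^{3/2}K^{-4}\log K$. When $K\le n^{1/4}$, it is also at least of that order for each fixed $c_0$, with a constant depending on $c_0$. The root-$n$ condition is therefore $K^{-4}\log K=O(n^{-1/2})$, which gives the second row.

*Independent times.* Each gap has a Beta$(1,K-1)$ law, so
$$
I(\omega)=1+K(K-1)\int_0^1(1-g)^{K-2}\,\frac{\sin^2\pi\omega g}{g}\,dg.
$$
This is of order $\omega^2$ for $1\le\omega\le K$, and of order $K^2\log(e\omega/K)$ for $\omega\ge K$. Thus $D(L)\asymp1+L^3/\{K^4\log^2(eL/K)\}$ for $L\ge2K$. It follows that $cn^{3/10}\le L_n/K\le Cn$, so the logarithm at $L_n$ is of order $\log n$. This gives the fourth row.

*A pair.* Here $I(\omega)\asymp1+\min(\omega^2h,1/h)$. Hence $D(L)\asymp\min(L^3,h^{-3/2})+h^2L^3$ for $L\ge2$, and the criterion at the start of the proof gives the stated range of $h$. ∎

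**Proof of Theorem 2.** *Lower bound.* Put $L=\lceil(nK/d)^{2/5}\rceil$, and divide $[1/4,3/4)$ into $L$ equal windows. At least half of them have an expected number of tests at most $2K/L$. Let $t_k$ be the left endpoints of those windows.

Fix a nonzero smooth $\phi_1$ with compact support in $(0,1)$, and let $\phi_2=\phi_1'$. With independent random signs $\xi_k$ and a small constant $\epsilon$, put
$$
\delta_j(t)=\frac\epsilon L\sum_k\xi_k\,\phi_j\{2L(t-t_k)\}.
$$
Then (11) holds and $\|\delta\|_\infty^2\le C/L^2$. Also $\delta_2\delta_1'\ge0$ pointwise, and $\int b_{11}\delta_2\,d\delta_1\ge c/L$.

If $f$ is supported in $[1/4,3/4]$, every testing interval with $f(J)\ne0$ has length at least $d$. Hence $\mathcal B(f,f)\le(4/d)\,E\sum_{v\in\mathcal V}f(v)^2$. Applying this with arbitrary real coefficients in place of the $\xi_k$ shows that $\sum_j\mathcal B(\delta_j,\delta_j^*)=\xi^\top\Sigma\,\xi^*$, where $\Sigma$ is positive semidefinite and $\|\Sigma\|_{\mathrm{op}}\le CK/(dL^3)$. For $0\le\tau\le n/\beta$,
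$$
E\exp(\tau\xi^\top\Sigma\,\xi^*)\le E\exp(\tau^2|\Sigma\,\xi^*|^2/2)\le\exp\{Cn^2K^2/(d^2L^5)\}\le C.
$$
Lemma 3, with $\mathcal E$ the whole space and $\rho=1/L$, gives $\mathcal R_n\ge c/L$. The bound $cn^{-1/2}$ was proved at the start of Section C.

*Upper bound.* Let $k=\lfloor K/2\rfloor$ and $h=\max\{d,n^{-1/2}/(4K)\}$, so that $h\le1/(4K)$. Place tests at $i/k$ and $i/k+U$ for $i=1,\dots,k$, where $U$ is uniform on $[h,2h]$, and apply a uniform cyclic shift. All gaps are at least $d$. The short gaps alone give $I(\omega)\ge1+cK\min(\omega^2h,1/h)$. Therefore
$$
D(L)\le C\{(Kh)^{-3/2}+L^3h^2/K^2\},\qquad\rho_n\le C\Big\{n^{-3/5}+\Big(\frac d{nK}\Big)^{2/5}\Big\}. \tag{18}
$$
Theorem 1 completes the proof. ∎

### E. Proof of Theorem 3

The interpolated pilot is admissible, and for $s=0$ the proof of (10) needs nothing more. Let $\delta$ now denote its error. By (8), $\|\delta\|_\infty^2=O_P(n^{-3/5})$.

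The derivative of the pilot differs from the interval averages of $F'$ by $O_P(n^{3/10-1/3}\log n)$, and those averages converge to $F'$ in $L_2$. Hence $\|\delta'\|_2=o_P(1)$. Lemma 1 and (10) give
$$
\widehat\Psi-\Psi(F)=\widehat{\mathcal L}-\mathcal L(\delta)+o_P(n^{-1/2}).
$$
By the formulas in Lemma 1, the fitted $R(1)$ and $w_j^a$ converge in probability to their values at $F$, the latter in $L_2$. Write $\mathcal L_F$ for the linear functional with these limiting weights.

For $w\in L_2$, put
$$
U(w)=\sum_vg(v)w(v)N_j(v)-\int_0^1wN_j\,dt.
$$
By (5) and Jensen's inequality, $U(w)$ is centered and $EU(w)^2\le\|w\|_2^2$. For continuous $w$, it is a bounded Riemann-sum error, so it tends to zero in mean square as the largest gap vanishes. By density, the same holds for every fixed $w\in L_2$. Conditioning on fold 0, we obtain
$$
\widehat\Psi-\Psi(F)=\mathcal L_F(\mathbb F-F)+o_P(n^{-1/2}),
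$$
where $\mathbb F$ consists of the empirical cumulative incidence curves computed from the exact event times in folds 1 and 2. Fold 0 is a vanishing fraction of the sample, so including it changes the right side by $o_P(n^{-1/2})$.

Along a submodel through $P$ with bounded score and parameter $\tau$, the curves and their derivatives change by $O(\tau)$. The area terms in (4) are then $O(\tau^2)$, so $\mathcal L_F$ is the pathwise derivative of $\Psi$. The delta method, applied jointly with the empirical proportions in (1), shows that $\widehat\theta$ is asymptotically linear and that its influence function is a gradient of $\theta$ in the fully observed nonparametric model. The mean-zero gradient in that model is unique, so it equals $\varphi$.

Finally, use the schedule from the proof of Theorem 2 with $K=K_n$ and $d=n^{-1/2}/(4K_n)$. Its gaps are at most $1/\lfloor K_n/2\rfloor\to0$, and (18) gives $\rho_n=O(n^{-3/5})$. ∎
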